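\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ufin}{\cU^{\textup{FINAL}}}
\newcommand{\lf}{\textup{left}}
\newcommand{\md}{\textup{mid}}
\newcommand{\rg}{\textup{right}}

\title{Biobjective Optimization-Pessimization Can Take Exponentially Many
Iterations with Two Decision Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Robust problems with two objectives can be solved by alternately computing the
Pareto frontier for a few scenarios and adding the worst-case scenarios of its
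extreme solutions. Chlumsky-Harttmann, Schmidt and Sch\"obel proposed this
method and bounded its number of iterations by the number of extreme points of
the uncertainty polytope. We show that this bound leaves almost no room for
improvement.

We construct instances with two decision variables and an uncertainty polytope
with $O(m)$ facets on which the method, started from a given scenario, performs
$2^m+1$ iterations and generates every extreme point, however ties are broken.
Yet single-objective optimization-pessimization solves every weighted sum of
these instances in four iterations. Still with two variables, deciding whether
the method generates a given scenario is EXPTIME-complete. A second family
shows that a separate scenario list for each objective does not remove the
exponential behavior. With one variable and bilinear objectives, the number of
iterations is polynomial in the input size. With arbitrarily many variables the
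bound is attained exactly, and no rule for reusing or discarding generated
scenarios avoids this.

\section{Introduction}

Decisions that involve several criteria often have to be made before all data
are known. A common model evaluates each objective in its own worst case and
asks for the efficient solutions of the resulting problem (see \cite{KL12}).
Since the uncertainty set is usually large, it is natural to generate its
scenarios only when they are needed.
\medskip

Chlumsky-Harttmann, Schmidt and Sch\"obel (see \cite{CSS23} and also
\cite{Chl24}) nest this idea, called \emph{optimization-pessimization}, with
dichotomic search (see \cite{AN79}) in two ways. Their \emph{robust optimizer's
approach} (ROA) generates scenarios in the outer loop and solves a biobjective
problem in each iteration. Their \emph{multiobjective optimizer's approach}
(MOA) chooses weights in the outer loop and generates scenarios for one weighted
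sum at a time. For an uncertainty polytope $\cU$ they prove that ROA stops
within $|\ext(\cU)|$ iterations. In their experiments ROA is on average faster
than the basic version of MOA, it approximates the frontier well after a few
iterations, and MOA profits from warm starts. In this paper we ask how much of
this can be guaranteed. For bilinear objectives, and with a specified initial
scenario in the lower bounds, we obtain the following answers.
\begin{itemize}
\item With two decision variables, ROA can need $(|\ext(\cU)|+1)/2$ iterations,
a number exponential in the number of facets of $\cU$, on instances where every
weighted sum needs four (Theorem~\ref{thm:exp}).
\item With two continuous variables, it is EXPTIME-complete to decide whether
ROA generates a given scenario. Every weighted sum of the hard instances is
again solved in four iterations (Theorem~\ref{thm:exptime}).
\item The exponential bound for two variables persists if a scenario is used
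only for the objective that generated it (Theorem~\ref{thm:lists}).
\item With one variable, polynomially many iterations suffice
(Theorem~\ref{thm:line}). Two is hence the smallest possible number of variables
in the three statements above.
\item With $n$ variables, exactly $|\ext(\cU)|=2^n$ iterations can be necessary,
whichever generated scenarios are kept (Theorem~\ref{thm:all}). Moreover, MOA
can be exponentially slower than ROA (Corollary~\ref{cor:reverse}).
\end{itemize}
None of the lower bounds relies on tie-breaking. In all of them the dimension of
$\cU$ and the encoding length of the coefficients grow with the instance.
\medskip

For one objective, optimization-pessimization is Kelley's cutting plane method
(see \cite{Kel60,MB09}). The closest lower bound known to us is Nemirovski's
example (see \cite[Section~XV.1]{HL93} and \cite[Section~3.3]{Nes04}), which is
exponential in the number of variables. It is nonpolyhedral and selects
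unfavorable points among the many minimizers of each relaxation. Zhang and
Sandholm give exponential lower bounds for the related double oracle method in
games of growing size (see \cite{ZS24}). For two objectives, Kager and Thielen
recently gave conditions for the finite termination of scenario generation in a
two-stage model (see \cite{KT26}). We know of no earlier lower bound that
separates the biobjective method from its scalarizations.

That the run of an algorithm can be harder to predict than its input is to solve
is known from the simplex method. For suitable pivot rules, questions about its
path are NP-hard (see \cite{DS19}) and even PSPACE-complete (see
\cite{APR14,FS15}). We follow this point of view. ROA reaches EXPTIME because
its scenario set can serve as a memory of exponential size. Our uncertainty sets
are built from a Klee--Minty cube (see \cite{KM72}) whose extreme points all
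survive a projection to the plane, as in \cite{GHOT13} and \cite{BDHM}.
\medskip

Section~\ref{sec:prelim} fixes the problem, the algorithms and two building
blocks. Section~\ref{sec:two} contains the results for two variables, and
Section~\ref{sec:other} those for one and for arbitrarily many.
Section~\ref{sec:concl} closes with open questions.

\section{Problem definition and preliminaries}\label{sec:prelim}

\paragraph{The problem.}
Let $\cX\subseteq\R^n$ consist of the points of a polytope $P$ whose first $n_0$
coordinates are integer, where $0\le n_0\le n$. Let $\cU$ be a polytope and let
$f_1,f_2$ be affine in $x$ for fixed $\xi$ and affine in $\xi$ for fixed $x$. We
call such functions \emph{bilinear}. Appending a constant coordinate $1$ to $x$
and to $\xi$ makes them bilinear in the strict sense, so our instances meet all
assumptions of \cite{CSS23}. We do not count this coordinate as a variable. For
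compact $\cU'\subseteq\cU$ we write
\begin{align*}
P(\cU') && \min_{x\in\cX} f^{\cU'}(x),\qquad
f_i^{\cU'}(x):=\max_{\xi\in\cU'}f_i(x,\xi),\quad i=1,2. &&
\end{align*}
The \emph{extreme supported nondominated points} of $P(\cU')$ are the vertices
of the polyhedron $D(\cU'):=\conv f^{\cU'}(\cX)+\R^2_{\ge}$. A
\emph{representative set} contains one preimage of each of them. The goal is a
representative set for $P(\cU)$.

\paragraph{The algorithms.}
ROA (\cite[Algorithm~5.1]{CSS23}) starts from a finite nonempty set
$\cU^{(0)}\subseteq\cU$. Iteration $k=0,1,\dots$ has three steps.
\begin{enumerate}
\item \emph{Optimization.} Compute a representative set $X^{(k)}$ for
$P(\cU^{(k)})$.
\item \emph{Pessimization.} For each $x\in X^{(k)}$ and $i=1,2$ find an extreme
point of $\cU$ that maximizes $f_i(x,\cdot)$. Adding these scenarios to
$\cU^{(k)}$ gives $\cU^{(k+1)}$.
\item If $f^{\cU}(x)=f^{\cU^{(k)}}(x)$ for all $x\in X^{(k)}$, return $X^{(k)}$
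and $\Ufin:=\cU^{(k+1)}$.
\end{enumerate}
It stops within $|\ext(\cU)|$ iterations (\cite[Lemma~17]{CSS23}).

Single-objective optimization-pessimization is the same loop with one objective
and one minimizer per iteration. As in \cite[Lemma~18]{CSS23}, it is applied to
a weighted sum $\lambda^tf^{\cU}$ by treating pairs
$(\xi^1,\xi^2)\in\cU\times\cU$ as scenarios with objective
$\lambda_1f_1(x,\xi^1)+\lambda_2f_2(x,\xi^2)$. MOA
(\cite[Algorithm~5.2]{CSS23}) first calls this routine four times to find the
two lexicographic optima, beginning with $\min f_1^\cU$. It stops if their images
coincide and continues with weighted sums otherwise. Its warm start variants
pass scenarios from earlier calls to later ones.

\paragraph{A cube over a parabola.}
A cube with the following projection was given, for even $m$, by Bach, Disser,
Huiberts and Mosis (\cite[Theorem~1.3]{BDHM}). We need explicit inequalities and
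therefore include a short derivation. For $v\in\R^m$ put $v_0:=0$ and
$\rho_j(v):=v_{j-1}+2^{j-1}$, and let
\[
Q_m:=\{v\in\R^m\colon -\rho_j(v)\le v_j\le\rho_j(v),\ j=1,\dots,m\}.
\]

\begin{lemma}\label{lem:cube}
Let $m\ge1$ and $N=2^m$. Then $\rho_j\ge1$ on $Q_m$, and the extreme points of
$Q_m$ are the $N$ points with $v_j=\pm\rho_j(v)$ for all $j$. They can be
numbered $v^0,\dots,v^{N-1}$ such that $\tau(v^t)=t$ and $q(v^t)=t^2$ for two
affine functions $\tau,q$. The point $v^t$ is the only maximizer of $2t\tau-q$
on $Q_m$.
\end{lemma}

\begin{proof}
Induction gives $|v_j|\le2^j-1$ and hence $\rho_j\ge1$. At most one inequality
of each pair can therefore be tight, which yields the extreme points. By
induction on $j$, the $2^j$ choices of the first $j$ signs give $v_j$ each odd
value between $-2^j$ and $2^j$ exactly once. Thus $\tau(v):=(v_m+N-1)/2$ maps
the extreme points bijectively to $\{0,\dots,N-1\}$. At an extreme point we have
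$v_j^2-v_{j-1}^2=2^jv_{j-1}+4^{j-1}$. Summing over $j$ shows that $v_m^2$, and
with it $\tau^2$, agrees on all extreme points with an affine function. Let $q$
be this function for $\tau^2$. Finally, $2t\tau(v^s)-q(v^s)=t^2-(t-s)^2$.
\end{proof}

\paragraph{The uncertainty sets.}
For a nonempty polytope $Q=\{u\colon Cu\le d\}$ we define
\begin{equation}\label{eq:U}
\cU(Q):=\{(\alpha_1,\alpha_1u,\alpha_2,\alpha_2u')\colon u,u'\in Q,\
\alpha_1,\alpha_2\ge0,\ \alpha_1+\alpha_2\le1\}.
\end{equation}
This is the polytope of all $(\alpha_1,\eta_1,\alpha_2,\eta_2)$ with
$C\eta_i\le\alpha_id$, $\alpha_i\ge0$ and $\alpha_1+\alpha_2\le1$. Its extreme
points are the origin $o$ and the points $a(u):=(1,u,0,0)$ and $b(u):=(0,0,1,u)$
for $u\in\ext(Q)$. In particular, $\cU(Q_m)$ is described by $4m+3$ inequalities
and has $2^{m+1}+1$ extreme points.

\section{The robust optimizer's approach with two variables}\label{sec:two}

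Our constructions use two kinds of cuts. \emph{Walls} are steep and approximate
a parabola from below. \emph{Guides} are much flatter and determine where along
the parabola the next iterate lies. One guide would lead directly to the
optimum, but it remains undiscovered as long as the iterate violates a wall,
because that wall is then the worst case. With one objective, the iterate
reaches the parabola once the wall has been added, and the decisive guide is
found. With two objectives, each wall arrives together with a weak guide, which
moves the iterate to a place where another wall is violated.

\subsection{Prescribing the iterates}

Let $N\ge2$ be an integer and $I:=[0,N-1]$. The integers in $I$ are called
\emph{positions}. A \emph{program} consists of a polytope $Q$, points
$u_0,\dots,u_{N-1}\in Q$ and affine functions $\tau,q,p_0,p_1$ on $Q$ with the
three properties below. We write $\gamma_u(r):=p_0(u)+p_1(u)r$ and call
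$\gamma_t:=\gamma_{u_t}$ the \emph{line} of position $t$.
\begin{enumerate}[label=(P\arabic*)]
\item For each position $t$ we have $\tau(u_t)=t$ and $q(u_t)=t^2$, and $u_t$ is
the only maximizer of $2t\tau-q$ on $Q$.
\item The slope of $\gamma_{N-1}$ is less than $-2(N-1)$, and
$\gamma_{N-1}(r)>\max\{r,\gamma_u(r)\}$ for all $r\in I$ and
$u\in Q\setminus\{u_{N-1}\}$.
\item There are distinct positions $t_0=0,t_1,\dots,t_K=N-1$, called the
\emph{trace}, such that for $k=1,\dots,K$ the only minimizer of
$\varphi_k:=E_k+\Gamma_k$ on $I$ is $t_k$, where
\[
E_k(r):=\max_{j<k}\,(2t_jr-t_j^2),\qquad
\Gamma_k(r):=\max\{r,\gamma_{t_0}(r),\dots,\gamma_{t_{k-1}}(r)\}.
\]
\end{enumerate}
Note that $E_k(r)=r^2-\min_{j<k}(r-t_j)^2$. Away from its breakpoints, the slope
of $E_k$ at $r$ is twice the position among $t_0,\dots,t_{k-1}$ that is nearest
to $r$. It lies in $[0,2(N-1)]$.

The \emph{instance of a program} has $P:=I\times[-1,N^2]$, any
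$n_0\in\{0,1,2\}$, $\cU:=\cU(Q)$ and $\cU^{(0)}:=\{o\}$. We fix any
$M>N^2+\gamma_{N-1}(0)$ and define walls and guides by
\[
W_u(x):=M\bigl(2\tau(u)x_1-q(u)-x_2\bigr),\qquad G_u(x):=x_2+\gamma_u(x_1).
\]
For $\xi$ written as in \eqref{eq:U}, the objectives are
\begin{align*}
f_1(x,\xi)&:=(1-\alpha_1-\alpha_2)(x_1+x_2)+\alpha_1W_u(x)+\alpha_2G_{u'}(x),\\
f_2(x,\xi)&:=(1-\alpha_1-\alpha_2)(x_1+x_2)+\alpha_1G_u(x)+\alpha_2W_{u'}(x).
\end{align*}
They are bilinear since $W_u$ and $G_u$ are affine in $u$. We abbreviate
$a_t:=a(u_t)$ and $b_t:=b(u_t)$. By (P1) these are extreme points of $\cU$.

\begin{lemma}\label{lem:program}
On the instance of a program the following holds, however ties are broken.
\begin{enumerate}[label=(\roman*)]
\item ROA performs exactly $K+2$ iterations and returns
$\Ufin=\{o\}\cup\{a_{t_k},b_{t_k}\colon 0\le k\le K\}$.
\item For every $\lambda\in\R^2_\ge\setminus\{0\}$, single-objective
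optimization-pessimization started from $(o,o)$ minimizes $\lambda^tf^\cU$ in
four iterations. The basic version of MOA performs at most twelve such
iterations in total.
\end{enumerate}
\end{lemma}

\begin{proof}
We first solve the pessimization problem for $x\in P$ with $x_1=t$ integer. By
(P1) and (P2),
\begin{equation}\label{eq:pess}
f_1^\cU(x)=f_2^\cU(x)=\max\{M(t^2-x_2),\ x_2+\gamma_{N-1}(t)\}.
\end{equation}
The first term belongs to the scenario $a_t$ for $f_1$ and to $b_t$ for $f_2$.
The second belongs to $b_{N-1}$ for $f_1$ and to $a_{N-1}$ for $f_2$. No other
extreme point attains the maximum. The second term is always smaller than $M$.

(i) Define $E_{K+1},\Gamma_{K+1},\varphi_{K+1}$ as in (P3) and put
$t_{K+1}:=N-1$. By (P2), $\varphi_{K+1}$ is strictly decreasing, so $t_{K+1}$ is
its only minimizer. We show by induction that
$\cU^{(k)}=\{o\}\cup\{a_{t_j},b_{t_j}\colon j<k\}$ for $k\le K+1$.

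For $k=0$ both objectives of the relaxation are $x_1+x_2$, with the unique
minimizer $(0,-1)$. The first term in \eqref{eq:pess} equals $M$. Hence $a_0$
and $b_0$ are added and ROA continues.

Let $1\le k\le K+1$. With $\delta:=E_k(x_1)-x_2$, both objectives of
$P(\cU^{(k)})$ are equal to
\begin{equation}\label{eq:model}
\max\{\varphi_k(x_1)-\delta,\ M\delta\}.
\end{equation}
On $I$ we have $0\le E_k\le(N-1)^2$ and $0\le\varphi_k<M$. Fix $x_1$. If $x_2$
is continuous, the only minimizer of \eqref{eq:model} is
$\delta=\varphi_k(x_1)/(M+1)\in[0,1)$. If both variables are integer, then so is
$\delta$, and the only minimizer is $\delta=0$. In both cases $x$ is feasible.
The minimum is $\vartheta\varphi_k(x_1)$, where $\vartheta:=M/(M+1)$ in the
first case and $\vartheta:=1$ in the second. Consequently, $X^{(k)}$ consists of
one uniquely determined point $x$, and
\begin{equation}\label{eq:iterate}
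x_1=t_k,\qquad x_2\le E_k(t_k),\qquad
f_i^{\cU^{(k)}}(x)=\vartheta\varphi_k(t_k)<M .
\end{equation}
If $k\le K$, the position $t_k$ is new, so $E_k(t_k)\le t_k^2-1$. The first term
in \eqref{eq:pess} is then at least $M$. Hence $a_{t_k}$ and $b_{t_k}$ are added
and ROA continues. If $k=K+1$, all scenarios belonging to the terms of
\eqref{eq:pess} are already known. Nothing is added and ROA stops.

(ii) We may assume $\lambda_1+\lambda_2=1$. By \eqref{eq:pess}, a worst-case
pair at a point with $x_1=t$ contributes the single function $W_{u_t}$ or the
single function $G_{u_{N-1}}$. From the second iteration on, the relaxations
have the form \eqref{eq:model} and are minimized in the same way. The first
iterate is $(0,-1)$ and yields $W_{u_0}$. The second is $(0,0)$ and yields
$G_{u_{N-1}}$, because $\gamma_{N-1}(0)>0$. By (P2), the third has $x_1=N-1$ and
$x_2\le0$, so it yields $W_{u_{N-1}}$. The fourth again has $x_1=N-1$. Both
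terms of \eqref{eq:pess} are now present and the routine stops.

The last relaxation has a unique minimizer and is exact there, so
$f_1^\cU=f_2^\cU$ has a unique minimizer as well. The second call for each
lexicographic optimum in MOA thus has one feasible point and needs at most two
iterations. The two optima coincide and MOA stops.
\end{proof}

\subsection{An exponential lower bound}

The simplest program advances by one position in each iteration.

\begin{thm}\label{thm:exp}
For every $m\ge1$ and $n_0\in\{0,1,2\}$ there is a bilinear instance with two
variables, $\cU=\cU(Q_m)$ and coefficients of $O(m)$ bits on which, starting
from $\{o\}$ and however ties are broken,
\begin{enumerate}[label=(\roman*)]
\item ROA performs $2^m+1=(|\ext(\cU)|+1)/2$ iterations and returns
$\Ufin=\ext(\cU)$, whereas
\item every weighted sum is solved in four iterations, and the basic version of
MOA needs at most twelve in total.
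\end{enumerate}
\end{thm}

\begin{proof}
Take $N=2^m$, $Q=Q_m$, $u_t=v^t$ and $\gamma_u(r):=r+2N(\tau(u)+1-r)$.
Lemma~\ref{lem:cube} gives (P1). All lines have slope $1-2N$, we have
$\gamma_{N-1}(r)>r$ on $I$, and $u_{N-1}$ is the only maximizer of $\tau$. This
gives (P2). With $t_k:=k$ we obtain $\Gamma_k(r)=r+2N\max\{0,k-r\}$. The slope
of $\varphi_k$ is thus at most $-1$ to the left of $k$ and at least $1$ to its
right, so (P3) holds with $K=N-1$. Now apply Lemma~\ref{lem:program} with
$M=4N^2$.
\end{proof}

In \cite[Section~5.1]{CSS23} it is suggested to stop ROA early and to use
$f^{\cU^{(k)}}(X^{(k)})$ and $f^{\cU}(X^{(k)})$ as lower and upper bounds. In
our instance both coordinates of the only nondominated point equal
$\vartheta(N^2+N)$. By \eqref{eq:iterate}, the lower bound in iteration $k$,
$1\le k<N$, is $\vartheta(k^2+k-1)$. It therefore takes $\Omega(2^m)$ iterations
to reach any fixed fraction of the optimum. The upper bound is at least $M$ in
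all iterations but the last, and $M$ may be chosen arbitrarily large.

\subsection{Predicting the generated scenarios}

So far, old walls have played no role. We now use them to store information.
Consider the following decision problem.

\begin{quote}
\textsc{Scenario}. Given are a rational bilinear instance in which
$\cX\subseteq\R^2$ is a rectangle and $\cU$ is described by inequalities, and two
extreme points $\xi^0,\xi^\ast$ of $\cU$. Is $\xi^\ast\in\Ufin$ if ROA starts
from $\{\xi^0\}$ and breaks ties lexicographically?
\end{quote}

We reduce from a recurrence with one short and one long delay. It is a
reformulation of the usual computation tableau.

\begin{lemma}\label{lem:recurrence}
For each language in \textup{EXPTIME} there are $S\ge2$ and
$A\subseteq\Sigma:=\{0,\dots,S-1\}$ with the following property. From a word $w$
one can compute, in polynomial time, binary encoded integers $J,\Delta\ge1$ and a
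circuit for a function $g\colon\{1,\dots,J\}\times\Sigma^2\to\Sigma$ such that
the sequence
\[
y_0:=0,\qquad y_j:=g\bigl(j,y_{j-1},y_{\max\{j-\Delta,0\}}\bigr),\quad
j=1,\dots,J,
\]
satisfies $y_J\in A$ if and only if $w$ is in the language.
\end{lemma}

\begin{proof}
Take a one-tape machine that decides the language within $T>|w|$ steps, where
$\log_2T$ is polynomial in $|w|$. We may assume that it ends on the first tape
cell and then repeats its final configuration. Write each of the configurations
$0,\dots,T$ as $T+1$ cells between two markers $\#$, with the state attached to
the scanned cell. Concatenate these words to $z_1z_2\dots$, put $z_j:=\#$ for
$j\le0$, and let $\Delta:=T+2$, so that each word has length $\Delta+1$.

For $j\le\Delta+1$ the symbol $z_j$ is read off from $w$. For larger $j$ it is a
fixed function of $z_{j-\Delta-2}$, $z_{j-\Delta-1}$ and $z_{j-\Delta}$. Let
$y_j:=(z_j,z_{j-\Delta-1},z_{j-\Delta})$. The first two of the three arguments
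occur in $y_{j-1}$, and the third is the first entry of
$y_{\max\{j-\Delta,0\}}$. This defines $g$. Number the triples so that
$(\#,\#,\#)$ becomes $0$. For $J:=T(\Delta+1)+2$ the symbol $z_J$ contains the
final state, which defines $A$.
\end{proof}

\begin{thm}\label{thm:exptime}
\textsc{Scenario} is \textup{EXPTIME}-complete. It remains \textup{EXPTIME}-hard
on instances for which the run of ROA does not depend on tie-breaking and every
weighted sum is solved in four iterations.
\end{thm}

\begin{proof}
The extreme points of $\cU$ have polynomial encoding length and can be listed in
exponential time. Their number bounds the number of iterations. In epigraph
form, each relaxation has four variables and at most exponentially many
constraints, and it can be solved by enumerating vertices. Hence
\textsc{Scenario} is in EXPTIME.

For hardness, we turn the data of Lemma~\ref{lem:recurrence} into a program
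whose trace contains $N-2$ if and only if $y_J\in A$. By
Lemma~\ref{lem:program}, its instance with $\xi^0=o$ and $\xi^\ast=a_{N-2}$ then
proves the theorem.

\emph{The positions.} Let $B:=4S^2$ and let $N=2^m$ be the smallest power of two
with $N\ge(J+\Delta)B+2$. For $1\le j<J+\Delta$, \emph{block} $j$ consists of
the positions $jB,\dots,(j+1)B-1$. For $y,y'\in\Sigma$ it contains
\[
\lf_j(y):=jB+2y,\qquad \md_j(y,y'):=jB+S^2+y+Sy',\qquad
\rg_j(y'):=jB+2S^2+2Sy'.
\]
These positions are pairwise distinct, so each of them determines its type and
its arguments. With $s_j:=jB+S^2$ we have
\begin{equation}\label{eq:mid}
\lf_j(y)<s_j<\rg_j(y'),\qquad
\md_j(y,y')=\tfrac12\bigl(\lf_j(y)+\rg_j(y')\bigr).
\end{equation}

\emph{The lines.} For $0\le j\le J$, the lines of \emph{level} $j$ are $\beta_j$
and, for each position $t$, the line $\pi[j,t]$, where
\[
\beta_0(r):=r,\qquad \beta_j(r):=5N^2j-2s_jr\ \ (j\ge1),\qquad
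\pi[j,t](r):=\beta_j(r)+2N(t-r).
\]
On $I$, every line of level $j$ is at most $5N^2j+3N^2$, and for $j<J$ the line
$\beta_{j+1}$ is at least this number. Thus $\beta_{j+1}$ lies above all lines
of lower levels. We assign lines to positions as follows.
\[
\begin{array}{ll|l}
\text{position }t&&\text{line }\gamma_t\\\hline
0&&\pi[0,\lf_1(0)]\\
\lf_1(y)&&\pi[0,\rg_1(y)]\\
\rg_j(y),&1\le j<\Delta&\pi[0,\rg_{j+1}(y)]\\
\rg_{j+\Delta}(y),&0\le j<J&\beta_{j+1}\\
\md_j(y,y'),&1\le j<J&\pi[j,\lf_{j+1}(g(j,y,y'))]\\
\lf_{j+1}(y),&1\le j<J&\pi[j,\rg_{j+\Delta}(y)]\\
\md_J(y,y')&&\pi[J,N-2]\text{ if }g(J,y,y')\in A,\text{ else }\pi[J,N-1]\\
N-2&&\pi[J,N-1]\\
N-1&&r\mapsto5N^2(J+2)-2Nr\\
\text{all others}&&\beta_0
\end{array}
\]
On $I$, the line $\gamma_{N-1}$ exceeds every line of level at most $J$ by more
than $N$.

\emph{The trace.} Call $t_0,\dots,t_{k-1}$ the \emph{visited} positions. Two
rules determine $t_k$.
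\begin{itemize}
\item \emph{Writing.} Let $\Gamma_k=\max\{\beta_j,\pi[j,t]\}$, and let $j=0$ or
some position in $(s_j,t)$ be visited. Then $t$ is the only minimizer of
$\varphi_k$. Indeed, to the left of $t$ the slope of $\varphi_k$ is at most
$2(N-1)+1-2N<0$. To the right of $t$ it is at least $1$ if $j=0$. If $j\ge1$, it
is positive there because the nearest visited position is larger than $s_j$.
\item \emph{Reading.} Let $\Gamma_k=\beta_j$ with $j\ge1$, and let $t<s_j<t'$ be
visited positions with no visited position between them. The slope of
$\varphi_k$ is at most $2(t-s_j)<0$ to the left of $(t+t')/2$ and at least
$2(t'-s_j)>0$ to its right. So $(t+t')/2$ is the only minimizer.
\end{itemize}
Write $y_j':=y_{\max\{j-\Delta,0\}}$. We claim that the trace consists of the
following stages:
\begin{align*}
&\text{stage }0:&&0,\ \lf_1(0),\ \rg_1(0),\ \rg_2(0),\ \dots,\ \rg_\Delta(0);\\
&\text{stage }j,\ 1\le j<J:&&\md_j(y_{j-1},y_j'),\ \lf_{j+1}(y_j),\
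\rg_{j+\Delta}(y_j);\\
&\text{stage }J:&&\md_J(y_{J-1},y_J'),\ \text{then }N-2\text{ if }y_J\in A,\
\text{then }N-1.
\end{align*}
These positions are distinct, and they increase within each stage. We verify the
claim by induction along the list. When stage $j\ge1$ begins, the line added
last is $\beta_j$ and all earlier lines have lower levels. Hence
$\Gamma_k=\beta_j$. The visited positions of block $j$ are exactly
$\lf_j(y_{j-1})$, from stage $j-1$, and $\rg_j(y_j')$, from stage
$\max\{j-\Delta,0\}$. By \eqref{eq:mid}, the reading rule gives the first
position of stage $j$.

Now let $t$ be any later position listed in a stage $j\ge0$. By the table, its
predecessor has the line $\pi[j,t]$. Since $\pi[j,t]$ increases with $t$, we get
$\Gamma_k=\max\{\beta_j,\pi[j,t]\}$. If $j\ge1$, the visited position
$\rg_j(y_j')$ lies in $(s_j,t)$. The writing rule therefore gives $t$. This
proves the claim and (P3).

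\emph{The polytope.} It remains to make the lines affine functions on a polytope
of polynomial size. We use the standard linear description of a circuit (see,
e.g., \cite{Val82}). Extend $Q_m$ by variables $\sigma_j\in[0,1]$ with
\[
\sigma_j\le\rho_j(v)+v_j,\qquad 1-\sigma_j\le\rho_j(v)-v_j,\qquad j=1,\dots,m.
\]
Since $\rho_j\ge1$, at an extreme point $v^t$ this system has exactly one
solution, namely $\sigma_j=1$ if $v_j=\rho_j(v)$ and $\sigma_j=0$ otherwise.
From this vector one can compute in polynomial time first $t$ and then the
nonnegative integers $\gamma_t(0)$ and $1-\textup{slope}(\gamma_t)$. Construct a
circuit of NAND gates that outputs their binary digits. For each gate with
inputs $e',e''$ add a variable $e\in[0,1]$ with
\[
1-e\le e',\qquad 1-e\le e'',\qquad 1-e\ge e'+e''-1.
\]
Binary inputs force the correct output. Hence exactly one point $u_t$ of the
extended polytope lies over $v^t$. Weighted sums of the output variables give
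affine functions $p_0,p_1$ with $\gamma_{u_t}=\gamma_t$. Finally, add the two
inequalities
\[
\gamma_u(r)\le\gamma_{N-1}(r)-\bigl(N-1-\tau(v)\bigr),\qquad r\in\{0,N-1\},
\]
where $v$ is the part of $u$ in $Q_m$. All points $u_t$ satisfy them. Call the
resulting polytope $Q$. Property (P1) is inherited from Lemma~\ref{lem:cube}.
The last two inequalities extend to all $r\in I$, and $\tau(v)=N-1$ holds only
at $u_{N-1}$, which gives (P2). The polytope $Q$, the objectives and $a_{N-2}$
are computable in polynomial time.
\end{proof}

By the time hierarchy theorem, no polynomial algorithm predicts the output
$\Ufin$ of ROA. This conclusion needs no unproven assumption. In contrast, the
Pareto frontier of the hard instances is a single point, which the dualization
approach of \cite[Section~5.3]{CSS23} finds with four linear programs of
polynomial size.

\subsection{One scenario list per objective}

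In the instances above, $f_1^\cU$ and $f_2^\cU$ coincide, and each weak guide
enters one objective as a by-product of pessimizing the other. This suggests a
remedy: maintain two lists $\cU_1,\cU_2$, add a worst-case scenario for $f_i$ to
$\cU_i$ only, and optimize $(f_1^{\cU_1},f_2^{\cU_2})$. Every generated cut then
supports its objective at an iterate. The next theorem shows that this does not
help. In its proof the objectives are conflicting, and each end of the frontier
supplies the guides for the other end.

\begin{thm}\label{thm:lists}
For every $m\ge1$ and $n_0\in\{0,1,2\}$ there is a bilinear instance with two
variables, $\cU=\cU(Q_m)$ and coefficients of $O(m)$ bits on which ROA, started
from $\{o\}$, performs $2^m+1$ iterations and generates every extreme point of
$\cU$. This holds with a common list and with separate lists, however ties are
broken.
\end{thm}

\begin{proof}
Let $N:=2^m$, $M:=4N^3$ and $P:=[0,2N-1]\times[0,4N^2]$. Let
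$\bar x:=(2N-1-x_1,\,4N^2-x_2)$ be the reflection of $x$ in the center of $P$.
For $0\le t<N$ and $1\le s\le N$ put
\[
w_t(x):=2tx_1-t^2+1-x_2,\qquad g_s(x):=s(4N-s-2x_1)-4Nx_1+3x_2 .
\]
Write $a_t:=a(v^t)$ and $b_t:=b(v^t)$. The coefficients of $w_t$ and $g_{t+1}$
are affine in $(t,t^2)$. By Lemma~\ref{lem:cube} there is hence a bilinear $f_1$
with
\[
f_1(x,o)=x_1+x_2,\quad f_1(x,a_t)=x_1+x_2+Mw_t(x),\quad
f_1(x,b_t)=x_1+x_2+Ng_{t+1}(x).
\]
Let $f_2(x,\xi):=f_1(\bar x,\xi)$. For $0\le k\le N$ consider the integer points
$x^k:=(k,k^2)$ and $\bar x^k$. Substitution gives
\begin{align}
w_t(x^k)&=1-(k-t)^2,& g_s(x^k)&=(s-k)(4N-s-3k),\label{eq:near}\\
w_t(\bar x^k)&\le1-(N-t)(3N-t)<0,& g_s(\bar x^k)&=C_k-(s-k-1)^2>0,\label{eq:far}
\end{align}
where $C_k:=4N^2+4N(k+1)+(k+1)^2-3k^2>4N^2$.

We show by induction that in iteration $k\le N$ each list equals
$\{o\}\cup\{a_t,b_t\colon t<k\}$. The relaxation then has the objectives $F(x)$
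and $F(\bar x)$, where $F(x):=x_1+x_2+e(x)$ and
\[
e(x):=\max\bigl(\{0\}\cup\{Mw_t(x),\,Ng_{t+1}(x)\colon t<k\}\bigr).
\]

\emph{The only minimizer of $F$ on $P$ is $x^k$.} This is clear for $k=0$. Let
$k\ge1$. By \eqref{eq:near}, $e(x^k)=0$. Put $\nu:=(2k-1)/(4N-4k+6)$ and
$\mu:=1+3\nu$, so that $0<\nu<N/3$. Comparing gradients and values at $x^k$
shows that
\[
x_1+x_2=k+k^2-\mu w_{k-1}(x)-\nu g_k(x).
\]
Hence $F(x)\ge k+k^2+(1-\mu/M-\nu/N)\,e(x)$, and the factor in front of $e(x)$
is positive. If $F(x)=k+k^2$, then $e(x)=0$, and the identity forces
$w_{k-1}(x)=g_k(x)=0$. This system has determinant $4k-4N-6\ne0$, so $x=x^k$.

\emph{The only representative set is $\{x^k,\bar x^k\}$.} Let
$\ell(x):=x_1+x_2+Ng_k(x)$ if $k\ge1$, and $\ell(x):=x_1+x_2$ if $k=0$. Then
$\ell\le F$, with equality at $x^k$ and $\bar x^k$ by \eqref{eq:near} and
\eqref{eq:far}. Since $\ell$ is affine, $\ell(x)+\ell(\bar x)$ is constant. With
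$z:=F(x^k)<z':=F(\bar x^k)$, every image $y=(F(x),F(\bar x))$ thus satisfies
\[
y_1\ge z,\qquad y_2\ge z,\qquad y_1+y_2\ge z+z'.
\]
The vertices of this polyhedron are $(z,z')$ and $(z',z)$. They are attained by
$x^k$ and $\bar x^k$, respectively, and by no other solution.

\emph{Pessimization.} Let $k<N$. By \eqref{eq:near} we have $Ng_s(x^k)<M$ for
all $s$, so the unique worst case for $f_1$ at $x^k$ is $a_k$. By
\eqref{eq:far}, the unique worst case for $f_1$ at $\bar x^k$ is $b_k$. For
$f_2$ the two points exchange their roles. Each objective therefore generates
both $a_k$ and $b_k$, and ROA continues. For $k=N$ all extreme points are known
and ROA stops.
\end{proof}

\section{Other numbers of variables}\label{sec:other}

\subsection{One variable}

The constructions of Section~\ref{sec:two} have no counterpart on the line. The
proof rests on Radzik's estimate for Newton's method (see \cite{Rad92}), which
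is not affected by additional cuts.

\begin{thm}\label{thm:line}
Let a bilinear instance with $n=1$ be given. Let the end points of $\conv(\cX)$
and the coefficients of $f_i(\cdot,\xi)$, $i=1,2$, $\xi\in\ext(\cU)$, be
rational numbers of at most $L$ bits each. Then ROA stops after $O(L)$
iterations, for every initial set and however ties are broken.
\end{thm}

For a rational instance with $\cU$ described by inequalities, $L$ is polynomial
in the input size.

\begin{proof}
Fix a rational weight $\lambda\in\R^2_\ge\setminus\{0\}$ of $O(L)$ bits. Put
$\Phi:=\lambda^tf^\cU$, $\Phi_k:=\lambda^tf^{\cU^{(k)}}$ and
$\Phi^\ast:=\min_\cX\Phi$. This minimum is attained at an end point, a
breakpoint or an integer, so it has $O(L)$ bits. The set $X^{(k)}$ contains a
minimizer $x^k$ of $\Phi_k$. Call iteration $k$ \emph{open} for $\lambda$ if
$\Phi_k(x^k)<\Phi(x^k)$. We first show that at most $R=O(L)$ iterations are open.

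The two scenarios generated at $x^k$ define an affine function $\ell_k\le\Phi$
with coefficients of $O(L)$ bits and $\ell_k(x^k)=\Phi(x^k)$. For $j>k$ we have
$\ell_k\le\Phi_j$ and thus $\ell_k(x^j)\le\Phi^\ast$. Consider the iterations in
which $x^k$ lies to the left of all minimizers of $\Phi$ on $\cX$. Then
$h_k:=\Phi(x^k)-\Phi^\ast>0$, and $\ell_k$ has a slope $-s_k<0$. For two such
iterations $k<j$, the inequalities $\ell_k(x^j)\le\Phi^\ast$ and
$\ell_j(x^k)\le\Phi(x^k)$ read
\[
x^j\ge z_k:=x^k+h_k/s_k,\qquad h_j+s_j(x^j-x^k)\le h_k .
\]
Together they give $h_j/h_k+s_j/s_k\le1$ and hence $h_js_j\le h_ks_k/4$. The
point $z_k$ solves $\ell_k(z)=\Phi^\ast$, so it has $O(L)$ bits. Since $\Phi$
decreases up to $x^j$, we have $h_k\ge\Phi(z_k)-\Phi^\ast\ge h_j>0$, and the
middle term has $O(L)$ bits. In all these iterations but the last, $h_ks_k$
therefore lies between $2^{-O(L)}$ and $2^{O(L)}$. So there are $O(L)$ of them.
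The same holds to the right of the minimizers.

The smallest and the largest minimizer each occur as $x^k$ in at most one open
iteration. At any other minimizer $\ell_k\equiv\Phi^\ast$, and afterwards the
relaxation is exact at all minimizers. This proves the bound $R$. In particular,
one of the iterations $0,\dots,R$ is not open, so $\min_\cX\Phi_k=\Phi^\ast$
whenever an iteration $k\ge R$ takes place.

The vertices of $D(\cU)$ are images of end points, breakpoints or integers. Its
facet normals can thus be chosen with $O(L)$ bits. Applying the above to each of
them and using $D(\cU^{(k)})\supseteq D(\cU)$, we obtain $D(\cU^{(k)})=D(\cU)$
for $k\ge R$.

If $D(\cU)$ has one vertex, then $|X^{(k)}|=1$ for $k\ge R$. Each such iteration
that does not stop is open for $\lambda=(1,1)$, so there are at most $R$ of them.
Otherwise, let $x\in X^{(R)}$ have the image $y$ in the relaxation, and choose
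$x^\ast\in\cX$ with $f^\cU(x^\ast)=y$. Then $f^{\cU^{(R)}}(x^\ast)\le y$, and
equality holds because $y$ is nondominated. Suppose that $x\ne x^\ast$. By
convexity, every feasible point between them has an image at most $y$, hence
equal to $y$, and every other point has an image at least $y$. Then $y$ is the
only vertex, a contradiction. So $x=x^\ast$, and ROA stops in iteration $R$.
\end{proof}

\subsection{Arbitrarily many variables}

If the number of variables may grow, the factor two in Theorem~\ref{thm:exp}
disappears and the lower bound extends to a whole class of methods. In each
iteration, a \emph{scenario generation scheme} selects any number of sets
$\cU'\supseteq\cU^{(0)}$ of scenarios that are known at the start of the
iteration. It then generates worst-case scenarios for any number of solutions
that are efficient, or optimal for a weighted sum, in one of the problems
$P(\cU')$. This covers ROA and the first call of MOA, and it allows every order
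of the weights and every rule for reusing or discarding generated scenarios. Our
instance makes all such schemes count in binary, using covering inequalities in
the spirit of \cite{BJ72}.

\begin{thm}\label{thm:all}
For every $n\ge1$ and $0\le n_0\le n$ there is a bilinear instance with
$P=[0,1]^n$, coefficients of $O(n)$ bits, one initial scenario and a polytope
$\cU$ with $2n+2$ inequalities and $2^n$ extreme points, on which every scenario
generation scheme needs at least $2^n$ iterations to encounter an efficient
solution of $P(\cU)$. ROA performs exactly $|\ext(\cU)|$ iterations.
\end{thm}

\begin{proof}
Let
\[
\cU:=\Bigl\{(\xi_0,\dots,\xi_n)\colon 0\le\xi_i\le\xi_0\ (1\le i\le n),\quad
\xi_0\le\sum_{i=1}^n\xi_i,\quad (n+1)\xi_0-\sum_{i=1}^n\xi_i\le1\Bigr\}.
\]
Without the last inequality this is the cone over the convex hull of the nonzero
binary vectors. The extreme points of $\cU$ are therefore the origin $o$ and the
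points $\xi^S:=(1,\chi_S)/(n+1-|S|)$, where $\chi_S$ is the incidence vector of
a nonempty set $S\subseteq\{1,\dots,n\}$. Let $\cU^{(0)}:=\{o\}$,
$c_i:=2^{i-1}$, $M:=n2^{n+1}$ and $f_1=f_2=h$ with
\[
h(x,\xi):=c^tx+M\Bigl(\xi_0-\sum_{i=1}^n\xi_ix_i\Bigr),\qquad\text{so that}\qquad
h(x,\xi^S)=c^tx+M\,\frac{1-x(S)}{n+1-|S|}.
\]
Here $x(S):=\sum_{i\in S}x_i$. For $0\le j<2^n$ let $u^j$ be the binary vector
with $c^tu^j=j$, and let $Z_j$ be its set of zero coordinates. For $j<2^n-1$ the
unique worst case at $u^j$ is $\xi^{Z_j}$, because the second summand is
positive only for $S\subseteq Z_j$ and then increases with $|S|$.

Let $\cU'=\{o\}\cup\{\xi^S\colon S\in\mathcal S\}$ for some family $\mathcal S$.
We claim that $h^{\cU'}$ has a unique minimizer on $P$, namely the vector $u^j$
of smallest index with $u^j(S)\ge1$ for all $S\in\mathcal S$. Define a binary
vector $u$ for $i=n,\dots,1$ by setting $u_i:=1$ exactly if some
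$S_i\in\mathcal S$ has smallest element $i$ and $u$ vanishes on
$S_i\setminus\{i\}$. Then $u(S)\ge1$ for all $S\in\mathcal S$, so
$h^{\cU'}(u)=c^tu$. Since $c_l-\sum_{i<l}c_i=1$, every $x\in P$ satisfies
\[
c^tx\ge\sum_{i\colon u_i=1}c_i\,x(S_i)+\sum_{l\colon u_l=0}x_l .
\]
With $e:=\max(\{0\}\cup\{1-x(S)\colon S\in\mathcal S\})$ it follows that
\[
h^{\cU'}(x)\ge c^tx+\frac Mn\,e\ge
c^tu+(2^{n+1}-c^tu)\,e+\sum_{l\colon u_l=0}x_l .
\]
The value $c^tu$ thus requires $e=0$ and $x_l=0$ whenever $u_l=0$, which forces
$x=u$. Any other binary vector $u^j$ that meets all sets in $\mathcal S$ has the
value $j$, so $j>c^tu$. The claim follows. Applied to the family of all nonempty
sets, it shows that $u^{2^n-1}$ is the only efficient solution of $P(\cU)$.

For $i<k$ we have $u^k(Z_i)\ge1$, since otherwise $u^k\le u^i$. Suppose that the
scenarios known at the start of iteration $k$ are among $o$ and $\xi^{Z_i}$,
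$i<k$. By the claim, the scheme can then only encounter solutions among
$u^0,\dots,u^k$. For $k<2^n-1$ the supposition hence carries over to $k+1$, and
the lower bound follows by induction. ROA keeps all scenarios and $u^i(Z_i)=0$,
so it visits exactly $u^0,\dots,u^{2^n-1}$.
\end{proof}

A small modification reverses the comparison of Theorem~\ref{thm:exp}.

\begin{corol}\label{cor:reverse}
For every $n\ge1$ there is a bilinear instance with $n$ variables, one initial
scenario and size polynomial in $n$ on which ROA performs two iterations, while
the first call of MOA, with or without warm starts, performs $2^n$.
\end{corol}

\begin{proof}
In the previous instance, replace $\cU$ by the pyramid with base
$\cU\times\{0\}$ and apex $(o,1)$, and start from $(o,0)$. Let
$f_1(x,(\xi,\zeta)):=h(x,\xi)+2\zeta(2^n-1-c^tx)$ and
$f_2(x,(\xi,\zeta)):=\zeta$. Since $2(2^n-1)<M/n$, the apex is not a worst case
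for $f_1$ at any $u^j$ with $j<2^n-1$. The first call of MOA thus visits all
$u^j$ as before. ROA generates the apex in its first iteration, as the worst case
for $f_2$. The first objective of the next relaxation is at least
$2(2^n-1)-c^tx$, and the second is constant. So the only efficient solution of
this relaxation is $u^{2^n-1}$, where both objectives are exact.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}

The bound of $|\ext(\cU)|$ iterations for ROA is attained, and it is tight up to
a factor of two already for two variables, even if $\cU$ has only
logarithmically many facets. Neither nesting of scenario generation and
dichotomic search is polynomially bounded by the other. In particular, fast
convergence for every weighted sum does not imply fast convergence of the
biobjective method: a valid cut can move the next iterate away from the place
where the decisive scenario would have been found.

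These are worst-case statements. They concern a prescribed initial scenario and
coefficients of exponential magnitude, and they are compatible with the good
performance observed on random instances in \cite{CSS23}. They do not apply to
the dualization approach or to stabilized methods that pessimize points other
than optimal solutions of a relaxation.

Several questions remain. We do not know whether ROA can take exponentially many
iterations with two variables if one objective is deterministic and linear, or
whether Theorem~\ref{thm:exptime} holds for separate lists. The proof of
Theorem~\ref{thm:lists} uses guides with exactly opposite gradients in the two
objectives. It would be interesting to know whether separate lists give a
polynomial number of iterations for a fixed number of continuous variables when
the data are in general position.

\end{document}
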